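# NOISY ALIGNMENT BEYOND THE SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment recovers global coordinates from overlapping local coordinate systems, each known up to an affine map. For $n^d$ sections arranged in a grid, the gap of the alignment matrix is of order $n^{-4}$, and its eigenvectors can fail once the noise exceeds a fraction of order $1/n$ of the size of a section. We show that the problem itself has no such limit. In dimension $d\ge3$, overlaps with a bounded number of points permit consistent recovery in polynomial time, even when the noise is comparable to the sections. The errors need only be independent, centered and of bounded variance. Their distributions are unknown and may all differ. At a fixed noise level, the optimal mean squared error has the order of the normalized trace of the pseudo-inverse of the alignment matrix. For $d=2$ no method is consistent with bounded overlaps, and overlaps of order $\log^3 n$ suffice.

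## 1. INTRODUCTION

Let $T=[\tau_1,\dots,\tau_N]\in\mathbb R^{d\times N}$ be unknown parameter vectors, covered by overlapping *sections* with index sets $I_z$. Suppose that we observe the local coordinates

$$\theta_{zi}=G_z(\tau_i-o_z)+\epsilon_{zi},\qquad i\in I_z, \tag{1.1}$$

where the nonsingular matrices $G_z$ and the origins $o_z$ are unknown and the $\epsilon_{zi}$ are noise. Alignment is the recovery of $T$ up to one affine map. It is the global step of methods such as LTSA [16], which use the lowest eigenvectors of an alignment matrix $\Phi$.

Zha and Zhang [14] related the null space and the gap of $\Phi$ to the overlaps, and left the effect of noise open. The null space is now understood through affine rigidity [5, 12, 15], and the gap has been bounded in [9]. The perturbation results of [13, 15] require errors that are small in terms of the gap, so the noise they allow vanishes as the number of sections grows. Stability results for rigid patches [3, 7] also depend on a spectral gap. The bounds for chained alignment in [17] require the error per step to be at most of the order of the reciprocal of the chain length.

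This paper determines how accurately alignment can be done at a noise level that does not vanish. For sections arranged in a grid, we prove that bounded overlaps give consistent recovery when $d\ge3$ and cannot do so when $d=2$. We also find the minimax error up to constant factors (Theorem 3.1). We treat independent noise in the local coordinates, as in the registration of separately measured patches. Curvature, and noise shared between sections, are not treated.

The closest work is that of Abbe, Massoulié, Montanari, Sly and Srivastava [1]. They showed that compact groups can be synchronized on grids of dimension at least three without a gap, by averaging over the unpredictable paths of [2]. They also noted that for translations the error is a trace. Their argument assumes that each transition is observed without bias, up to a known common factor. No such observations are given in (1.1). Estimating a transition means inverting a noisy matrix, and the resulting bias depends on the unknown geometry and the unknown noise. Our main step removes this bias exactly, by comparing the data with a percolation model in which some overlaps are erased and the others are unbiased.

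NOTATION. The vector of ones is $e$, and $\sigma_d(\cdot)$ is the $d$-th largest singular value. The grid is $\mathcal Z=\{1,\dots,n\}^d$ with $d\ge2$ and $s=n^d$. Its elements are *sites*, its nearest-neighbor pairs are *bonds*, and $\operatorname{avg}$ denotes a uniform average. Positive constants $c,C$, and those in $\asymp$ and $O(\cdot)$, depend only on $d$ and the constant $K$ of Definition 3.1. We always assume $n\ge C$.

## 2. AN ILLUSTRATIVE EXAMPLE

Suppose two sections of a line share a segment, whose lengths in their coordinates are $a$ and $Aa$. We want the transition $A$, and we have independent unbiased measurements $\hat a$ and $\hat a'$ of the two lengths. The ratio $\hat a'/\hat a$ has relative bias about $\operatorname{Var}(\hat a)/a^2$. Along a chain these biases compound exponentially, and averaging many chains does not remove them.

Assume for the moment that $0<\hat a\le1$. Keep the ratio with probability $\hat a$, and otherwise erase the overlap. Given that the ratio is kept, its mean is $\mathbb E\hat a'/\mathbb E\hat a=A$, whatever the noise distribution. This is Lahiri's device for ratio estimates [8]; its matrix form is volume sampling [4]. In a grid, a path can go around the erased overlaps if they are rare.

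For unbounded noise, $\hat a$ is not a probability. However, the average of a path product over all the coin tosses is a polynomial in the measurements, and this polynomial is defined for all real values. We will show that its mean squared error is at most the error in a model with true coin tosses.

## 3. THE ALIGNMENT MATRIX AND THE OPTIMAL ERROR

We first specify the collections of sections.

**Definition 3.1.** *A* pattern *with overlap $k$ consists of index sets $I_z$, $z\in\mathcal Z$, covering $\{1,\dots,N\}$, together with the following for every bond $b=uv$: a third site $t(b)\notin\{u,v\}$, and two sets $V_b^1,V_b^2\subset I_u\cap I_v\cap I_{t(b)}$ of $k$ indices each. All the sets $V_b^\nu$ are disjoint. A model (1.1) with this pattern is* $K$-regular *if*

1) *$|I_z|\le Kk$, $\|G_z\|\le K$, $\|G_z^{-1}\|\le K$, and $|\tau_i-o_z|\le K$ for $i\in I_z$;*

2) *$\sigma_d(V-\bar ve^T)\ge\sqrt k/K$ for each $V=T(:,V_b^\nu)$, where $\bar v$ is its column mean;*

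3) *$|o_z-o_w|\ge|z-w|/K-K$ for all $z,w$.*

Condition 2) bounds the overlap strength introduced in [14]. Condition 3) says that sections far apart in the grid are far apart in space.

EXAMPLE 1. Put $d2^d$ well-spread groups of $k$ points in each unit cell of $[1,n]^d$. Let $I_z$ consist of the points in the cells with corner $z$, let $o_z=z$, and take any $G_z$ satisfying 1). This model is regular. So is its image under a bi-Lipschitz map with small second derivatives, so the domain need not be convex.

An estimator knows $d$, $K$, the pattern and the $\theta_{zi}$. The noise has *level* $\eta\in(0,1]$ if the $\epsilon_{zi}$ are independent, $\mathbb E\epsilon_{zi}=0$ and $\mathbb E|\epsilon_{zi}|^2\le\eta^2$. The error of $\hat T\in\mathbb R^{d\times N}$ is

$$L(\hat T,T)=\frac1N\min_{A,\,a}\|T-A\hat T-ae^T\|_F^2 .$$

The points have diameter of order $n$, so consistency means $\mathbb EL=o(n^2)$. Put

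$$\delta^2=\frac{\eta^2}{k},\qquad \rho=\begin{cases}n^{4-d},&d=2,3,\\ \log n,&d=4,\\ 1,&d\ge5,\end{cases}\qquad \kappa=\begin{cases}\log^3n,&d=2,\\ 1,&d\ge3.\end{cases}$$

Our main result is the following.

**Theorem 3.1.** *Fix a pattern that admits a $K$-regular model.*

1) *If $k\ge C(1+\eta^2\kappa)$, there is a randomized estimator, computable in $N^C$ arithmetic operations, such that for every $K$-regular model and all noise of level $\eta$,*
$$\mathbb EL(\hat T,T)\le C\,(1+\eta^2\rho/k).$$

2) *For every $k$ and every estimator, there is a $2K$-regular model with Gaussian noise of level $\eta$ for which*
$$\mathbb EL(\hat T,T)\ge c\,\eta^2(1+\rho/k).$$

The bounds match when $\eta$ is bounded below, and also when $\eta^2\rho\ge k$. For fixed $\eta$ and fixed $k\ge C$, the optimal error has order $n^2$, $n$, $\log n$ and $1$ in dimensions $2$, $3$, $4$ and $d\ge5$. Part 1) is proved in Sections 4–6 and part 2) in Section 7.

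We first compare this result with the spectrum of the alignment matrix. For exact local coordinates that matrix is given by

$$f^T\Phi f=\sum_zE_z,\qquad E_z=\min_{h_z,g_z}\sum_{i\in I_z}\big(f_i-h_z-g_z^T(\tau_i-o_z)\big)^2 .$$

Some consequences of regularity will be used throughout. We have $|o_z-o_w|\le C|z-w|$, each index lies in at most $C$ sections, and $N\asymp ks$. Every ball of radius $r\ge1$ contains at most $Ckr^d$ points, and

$$\#\{i:|\tau_i-o_z|\le r\}\asymp kr^d,\qquad C\le r\le n. \tag{3.1}$$

A slab of width $r\ge1$ therefore contains at most $Ckrn^{d-1}$ points. Hence any set of at least $cN$ points has variance of order $n^2$ in every direction.

Fix a smooth function $\varphi\ge0$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. A *bump of width $\ell$ at $z$*, for $C\le\ell\le n$, is the function $\varphi((\tau-o_z)/\ell)$, or its vector $f$ of values at the $\tau_i$. By (3.1) and Taylor's theorem, $\|f\|^2\asymp k\ell^d$ and $f^T\Phi f\le Ck\ell^{d-4}$. Bumps at sites $C\ell$ apart meet no common section.

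**Theorem 3.2.** *For a regular model, $\mathcal N(\Phi)=\operatorname{span}([e,T^T])$, the smallest nonzero eigenvalue of $\Phi$ has order $n^{-4}$, and $N^{-1}\operatorname{tr}\Phi^\dagger\asymp1+\rho/k$.*

*Proof.* Comparing the best affine fits of two adjacent sections on $V_{uv}^1$ and using 2) gives

$$|g_u-g_v|^2+|h_u-h_v-g_v^T(o_u-o_v)|^2\le C(E_u+E_v)/k. \tag{3.2}$$

For an integer $1\le\ell\le n$, divide $\mathcal Z$ into at most $(n/\ell)^d$ boxes with sides between $\ell$ and $2\ell$. Suppose $g$ and $h$ have mean zero on each box. The discrete Poincaré inequality, applied to $g$ and then to $h$, gives

$$\|f\|^2\le C\sum_z(E_z+kh_z^2+k|g_z|^2)\le C\ell^4f^T\Phi f .$$

So at most $(d+1)(n/\ell)^d$ eigenvalues lie below $c\ell^{-4}$. The case $\ell=n$ identifies the null space. Conversely, separated bumps give at least $c(n/\ell)^d$ eigenvalues below $C\ell^{-4}$, and $\|\Phi\|\le C$. Thus the $j$-th nonzero eigenvalue has order $\min\{1,(j/s)^{4/d}\}$. The sum of the reciprocals has order $N+s\rho$. ∎

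The error in Theorem 3.1 is thus $\eta^2N^{-1}\operatorname{tr}\Phi^\dagger$ whenever the bounds match. The usual method can be far from attaining it.

**Theorem 3.3.** *Let $\hat\Phi$ be the alignment matrix of the noisy coordinates, and let the rows of $\hat T$ be its $d$ lowest eigenvectors orthogonal to $e$. For every regular model and every $\eta\ge C/n$, there is noise of level $\eta$ for which $L(\hat T,T)\ge cn^2$ with probability one.*

*Proof.* Call a site *left* if its first coordinate is at most $n/2$. For a left site $z$, let $z'$ be the next site in the first direction. For $i\in V_{zz'}^2$ put $\epsilon_{zi}=\pm(\eta/K)G_zu_i$, with independent fair signs and with $u_i$ cycling through the coordinate vectors. All other noise is zero.

Define $E_z,g_z,h_z$ using the perturbed positions. Inequality (3.2) still holds, because the sets $V_b^1$ are unperturbed. Comparing the two fits on $V_{zz'}^2$ then gives $k\eta^2|g_z|^2\le C(E_z+E_{z'})$ for left $z$. Let $J$ be the union of the left sections, so that $|J|\ge cN$. By (3.2) and the Poincaré inequality for $h$,

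$$\min_a\sum_{i\in J}(f_i-a)^2\le Cn^2\eta^{-2}f^T\hat\Phi f .$$

There are $d+1$ separated bumps of width $cn$ that avoid $J$. So the lowest $d+1$ eigenvalues of $\hat\Phi$ are at most $Cn^{-4}$. Let $f$ be the projection of the centered first row of $T$ onto $\operatorname{span}([e,\hat T^T])$. Then $\|f\|^2\le CNn^2$, so on $J$ the vector $f$ is within $C\sqrt N/\eta$ of a constant. The row itself is at distance at least $cn\sqrt N$ from every constant on $J$, and the claim follows. ∎

## 4. TWO OVERLAPPING SECTIONS

We use homogeneous coordinates $\tilde\theta=(\theta;1)$. The chart of section $z$ and the transition from $u$ to $v$ are

$$H_z=\begin{bmatrix}G_z&-G_zo_z\\0&1\end{bmatrix},\qquad A_{vu}=H_vH_u^{-1}.$$

For a bond $uv$ we have $\|A_{vu}\|\le C$. Fix $q\in(0,1/2]$, depending only on $d$ and small enough for the series in Sections 5 and 6. The lower bound on $k$ is chosen after $q$.

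**Lemma 4.1.** *Let $b=uv$, $\nu\in\{1,2\}$ and $k\ge C/q^2$. From the observations of the indices in $V_b^\nu$ one can compute a random block $W=(\xi,X_{vu},X_{uv})$ with the following properties. Both matrices have last row $(0,\dots,0,\xi)$. In both directions,*

$$\mathbb E(X_{vu}-\xi A_{vu})=0,\qquad \mathbb E\|X_{vu}-\xi A_{vu}\|_F^2\le C\delta^2 .$$

*Moreover $p=\mathbb E\xi$ lies in $[1-q,\,1-q/3]$, and $\operatorname{Var}\xi\le p(1-p)/2$.*

*Proof.* The section $t=t(b)$ serves as an instrumental variable. For $S\subset V_b^\nu$ put

$$M(S)=\operatorname{avg}_{i\in S}\tilde\theta_{ui}\tilde\theta_{ti}^T,\qquad M'(S)=\operatorname{avg}_{i\in S}\tilde\theta_{vi}\tilde\theta_{ti}^T .$$

Let $\bar M$ be the noise-free value of $M(V_b^\nu)$. Regularity gives $\|\bar M\|\le C$ and $|\det\bar M|\ge K^{-4d}$.

Draw uniformly $2d+4$ disjoint subsets of $V_b^\nu$, each of size $\lfloor k/(2d+4)\rfloor$. Given the subsets, $M(S)$ has bounded second moment, and $M'(S)-A_{vu}M(S)$ has mean zero and second moment at most $C\delta^2$. Averaging over the subsets as well, $\mathbb E\|M(S)-\bar M\|_F^2\le C/k$.

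Use the first $d+2$ subsets $S_0,\dots,S_{d+1}$ as follows. Let the $j$-th columns of $M$ and $M'$ be those of $M(S_j)$ and $M'(S_j)$. Put $h=(1-q/3)/\det M(S_0)$ if $|\det M(S_0)|\ge K^{-4d}/2$, and $h=0$ otherwise. Then $h$ is bounded and

$$|h-(1-q/3)/\det\bar M|\le C\|M(S_0)-\bar M\|.$$

Define $\xi_{vu}=h\det M$ and $X'_{vu}=hM'\operatorname{adj}M$. The last rows of $M$ and $M'$ agree, so the last row of $X'_{vu}$ is $(0,\dots,0,\xi_{vu})$. Also

$$X'_{vu}-\xi_{vu}A_{vu}=\sum_jh\,(M'-A_{vu}M)(:,j)\,(\operatorname{adj}M)(j,:).$$

Row $j$ of $\operatorname{adj}M$ is multilinear in the columns of $M$ other than $j$. Given the subsets, the three factors in each term are therefore independent. The sum has conditional mean zero and conditional second moment at most $C\delta^2$.

Construct $\xi_{uv}$ and $X'_{uv}$ in the same way from the remaining subsets, and set

$$\xi=\xi_{vu}\xi_{uv},\qquad X_{vu}=\xi_{uv}X'_{vu},\qquad X_{uv}=\xi_{vu}X'_{uv}.$$

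Conditional independence gives the claims about the matrices. Finally, $\xi$ is multilinear in $2d+4$ conditionally independent arguments with bounded conditional second moments. Each argument is within $C/\sqrt k$ in $L^2$ of its value for noise-free data on all of $V_b^\nu$. Replacing them one at a time gives $\mathbb E(\xi-(1-q/3)^2)^2\le C/k$, which implies the remaining claims. ∎

The blocks $W_b^\nu$ are independent. We call the two families $\nu=1,2$ *lanes*, and usually omit $\nu$.

**Definition 4.1.** *In the* erasure model*, bond $b$ is open ($\omega_b=1$) with probability $p_b=\mathbb E\xi_b$, and closed ($\omega_b=0$) otherwise. Each direction of the bond carries a matrix $\hat A_{vu}=A_{vu}+\Xi_{vu}$, where $\Xi_{vu}$ has last row zero and its other entries are $N(0,C\delta^2)$. All these variables are independent, in both lanes. Put $W_b^*=(\omega_b,\omega_b\hat A_{vu},\omega_b\hat A_{uv})$.*

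**Lemma 4.2.** *If the constant in Definition 4.1 is large enough, then $\mathbb E|P(W)|^2\le\mathbb E|P(W^*)|^2$ for every vector-valued polynomial $P$ that is affine in each block separately.*

*Proof.* As linear coordinates of a block take $\xi$ and the first $d$ rows of the two matrices $X-\xi A$. Both $W_b$ and $W_b^*$ have mean $(p_b,0)$. By Lemma 4.1, the covariance of $W_b$ is at most $\operatorname{diag}(2\operatorname{Var}\xi_b,\,C'\delta^2I)$ in the semidefinite order. The covariance of $W_b^*$ is $\operatorname{diag}(p_b(1-p_b),\,p_bC\delta^2I)$, which is at least as large. With the other blocks fixed, $P$ is affine in $W_b$, so replacing $W_b$ by $W_b^*$ cannot decrease its second moment. Replace the blocks one at a time. ∎

A *trail* $\pi$ is a directed walk, possibly empty, that repeats no bond. Write $\hat A_\pi$ and $X_\pi$ for the products along it, composed in the order of travel. Consider a statistic $\sum_\pi\phi(\pi,\omega)\hat A_\pi$ of one lane, where the scalar $\phi(\pi,\omega)$ vanishes unless $\pi$ is open. Its *extension* is

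$$\sum_\omega\sum_\pi\phi(\pi,\omega)\,X_\pi\prod_{b\notin\pi}\xi_b^{\omega_b}(1-\xi_b)^{1-\omega_b}. \tag{4.1}$$

The extension is affine in each block, and at $W^*$ it equals the original statistic. Functions of $\omega$ alone are covered by empty trails. We can therefore design an estimator in the erasure model and apply its extension to the real data. This requires no knowledge of the $p_b$.

## 5. CHAINS OF SECTIONS

We now construct random paths that seldom meet, and then lead them around closed bonds. The paths are a variant of the unpredictable paths of [2, 6]. To obtain the sharp error, we need them to stay unpredictable when conditioned to visit a given site.

Fix sites $x\ne w$. Let $m=\|w-x\|_\infty$, call the first direction attaining this maximum the *axis*, and write $x_\perp,w_\perp$ for the other coordinates. Let $\phi_0$ be the trapezoid that equals $1$ on $[0,1]$, vanishes outside $[-1,2]$, and is linear in between. Put $m_j=(j+1)^22^j$ for $j\ge0$, and

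$$\Delta(t)=\sum_{j,l}2^jU_{jl}\,\phi_0(t/m_j-l).$$

The $U_{jl}$ are independent and uniform on $\{0,1\}^{d-1}$, and the sum runs over the integer pairs whose trapezoids are supported in $[0,m]$. Then $\Delta(0)=\Delta(m)=0$. Since $\sum_j2^j/m_j<\infty$, the function $\Delta$ is $C$-Lipschitz.

For $t=0,\dots,m$, the *node* $\gamma(t)$ lies $t$ steps from $x$ toward $w$ along the axis. Its other coordinates are

$$\lfloor x_\perp+(t/m)(w_\perp-x_\perp)+\Delta(t)\rfloor,$$

folded into $\{1,\dots,n\}$ by reflection. Join each node to the next by a fixed shortest transverse path followed by one axial step. The result is a self-avoiding path $\gamma$ from $x$ to $w$. Each of its sites is within $C$ of a node, and it has at most $Cr$ sites in any ball of radius $r\ge1$. For $x=w$ the path is a single node.

**Lemma 5.1.** *Let $Q:\mathcal Z\to[0,\infty)$ have sum at most $\beta r$ on every ball of radius $r\ge1$, where $\beta\kappa\le c$. Put $Q(\gamma)=\sum_tQ(\gamma(t))$. Then $\mathbb E\exp Q(\gamma)\le2$ for all $x,w$. If $w$ is uniform on $\mathcal Z$, then for every site $y$,*

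$$\mathbb E\big[\mathbf 1\{y\text{ is a node}\}\exp Q(\gamma)\big]\le C(1+|y-x|)^{1-d}. \tag{5.1}$$

*Proof.* Fix $w$ and a time $t_0$. For $t_1\ge t_0$, let $\mathcal F_{t_1}$ be generated by the $U_{jl}$ whose supports meet $[t_0,t_1]$. It determines the nodes at these times.

Let $t>t_1$ and $r=\min(t-t_1,m-t)$. For each $j$ with $2m_j<r$, one trapezoid of level $j$ equals $1$ at $t$ and is supported in $(t_1,m)$. Given all the other variables, $\Delta(t)$ is uniform on a translate of $\{0,\dots,2^J-1\}^{d-1}$, where $J$ is the number of such levels. Since $c(r+2)/\log^2(r+2)\le2^J\le n$, we obtain

$$\mathbb P(\gamma(t)=y\mid\mathcal F_{t_1})\le C\big(\log^2(r+2)/(r+2)\big)^{d-1}.$$

A site $y$ can be the node of only one time $t$, and it then lies within $Cr$ of $\gamma(t_1)$ or of $w$. Summing over dyadic ranges of $r+1$ gives

$$\mathbb E\Big[\sum_{t\ge t_1}Q(\gamma(t))\Bigm|\mathcal F_{t_1}\Big]\le C\beta\sum_{2^j\le n}2^j\big((j+1)^22^{-j}\big)^{d-1}\le C\beta\kappa\le\tfrac14 .$$

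We finish by Khasminskii's argument. Let $S=\sum_{t\ge t_0}Q(\gamma(t))$. Expanding $S^j$ over ordered times and conditioning successively gives $\mathbb E(S^j\mid\mathcal F_{t_0})\le j!\,4^{-j}$. Hence $\mathbb E(\exp 2S\mid\mathcal F_{t_0})\le2$. The same proof, run backward, applies to the times $t\le t_0$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\exp Q(\gamma)\mid\mathcal F_{t_0})\le2 .$$

This proves the first claim. Since $\{\gamma(t_0)=y\}\in\mathcal F_{t_0}$, it also bounds the left side of (5.1) by $2\,\mathbb P(y\text{ is a node})$.

Fix the axis, its orientation, $m$ and $\Delta$. The only possible time $t_0$ for $y$ satisfies $|y-x|\le Ct_0$. At most $C(m/(1+t_0))^{d-1}$ values of $w_\perp$ give $\gamma(t_0)=y$. Summing over $m\le n$ and dividing by $n^d$ proves (5.1). ∎

Now consider one lane of the erasure model. The *halo* $b^+$ of a bond is the union of the unit squares of the grid that contain it. Two bonds are *linked* if their halos share a site. An *animal* $\Gamma$ is a nonempty set of bonds connected under linking, and a *cluster* is a maximal closed animal. The halo $\Gamma^+=\bigcup_{b\in\Gamma}b^+$ is a connected graph of size at most $C|\Gamma|$. Distinct clusters have disjoint halos, and every closed bond in the halo of a cluster belongs to that cluster.

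At most $C^r$ animals of size $r$ have a given site in their halo. For nonnegative weights $a,f$ on animals, put $Z_a=\exp\sum_\Gamma q^{|\Gamma|}a(\Gamma)$. Then

$$\mathbb E\prod_\Gamma(1+a(\Gamma))\le Z_a,\qquad \mathbb E\sum_\Gamma f(\Gamma)\prod_{\Gamma'\ne\Gamma}(1+a(\Gamma'))\le Z_a\sum_\Gamma q^{|\Gamma|}f(\Gamma). \tag{5.2}$$

Here the left sides run over clusters and the right sides over animals. To prove (5.2), expand the products and note that disjoint animals are all closed with probability at most $\prod q^{|\Gamma|}$.

Suppose that $\mathcal Z$ is split into two parts and every bond between them belongs to a cluster $\Gamma$. Then one part lies within distance $C_0|\Gamma|$ of $\Gamma^+$. Indeed, either the bounding box of $\Gamma$ spans the grid in some direction, so that $|\Gamma|\ge cn$, or its complement is connected and lies in one part. Call any part satisfying this distance bound an *island* of $\Gamma$. No open path leaves an island.

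Let $R_x$ be the largest size of a cluster with an island containing $x$, or $0$ if there is none. Put $\chi_x=\mathbf 1\{R_x=0\}$. Counting animals gives

$$\mathbb P(R_x\ge r)\le(Cq)^r,\qquad r\ge1. \tag{5.3}$$

Given a path $\gamma$ from $x$ to $w$, start at $w$ and repeat the following two steps, with $u$ the current site.

1) If $u\in\Gamma^+$ for a cluster $\Gamma$, let $\mathcal U$ be the set of sites reachable from $u$ by open bonds of $\Gamma^+$. Move along a fixed shortest such path to the site $v$ of $\gamma\cap\mathcal U$ that is nearest to $x$ in the order of $\gamma$. If $u$ is in no cluster's halo, put $v=u$.

2) Stop if $v=x$ or if the next bond of $\gamma$ toward $x$ is closed. Otherwise cross that bond.

Let $g$ be the stopping site, and let $\pi$ be the route taken, directed from $g$ to $w$.

**Lemma 5.2.** *The route $\pi$ is an open trail. If $\chi_w=1$, then $|g-x|\le CR_x$, and $g=x$ exactly when $\chi_x=1$. If $\chi_w=0$, then $|g-w|\le CR_w$.*

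*Proof.* We use a parity argument in the manner of Timár [10]. For $\Gamma,\mathcal U$ as in step 1), mark the bonds of $\Gamma^+$ with exactly one end in $\mathcal U$. They all belong to $\Gamma$. A unit square either lies in $\Gamma^+$ or contains no bond of $\Gamma$, so it has an even number of marked bonds. The squares generate all cycles modulo $2$. Hence there is a function $\psi:\mathcal Z\to\{0,1\}$ that changes exactly across marked bonds. Since $\Gamma^+$ is connected, we may take $\psi=\mathbf 1_{\mathcal U}$ on $\Gamma^+$.

The walk uses only open bonds, so it stays in $\{\psi=1\}$. If it later reached a site of $\gamma$ in $\Gamma^+$, that site would lie in $\mathcal U$, contrary to the choice of $v$. Thus each halo is used at most once, and the bonds crossed in step 2) lie in no cluster's halo. So $\pi$ is a trail.

Suppose the walk stops at a closed bond $gv'$. This bond belongs to the current cluster and is marked. No later site of $\gamma$ lies in $\mathcal U$, so $\psi(x)=\psi(v')=0$, whereas $\psi(w)=1$. If $\chi_w=1$, the part $\{\psi=0\}$ must be an island, which gives $\chi_x=0$ and $|g-x|\le CR_x$. The remaining claims hold because no open path leaves an island. ∎

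A last restriction serves only to bound the running time. Let $\Lambda=\lceil\log n\rceil$. Call $\gamma$ *tame* if, for each subpath of at most $\Lambda$ sites, the clusters whose halos meet it have total size at most $C_1\Lambda$. By (5.2), the exponential of this total has mean at most $\exp(C\Lambda)$. The grid has at most $sC^\Lambda$ such subpaths. So for large $C_1$, the event $\mathcal T$ that all paths are tame has probability at least $1-n^{-2}$.

## 6. THE ESTIMATOR AND ITS ERROR

We define two statistics of the erasure model. The symbol $\mathbb E_\gamma$ denotes the exact average over the random path.

In lane 2, with $\gamma$ running from $x$ to $w$, let

$$Y(w,x)=\mathbb E_\gamma\big[\mathbf 1\{\gamma\text{ tame}\}\,\hat A_\pi(1{:}d,\,d+1)\big].$$

It estimates the position of $o_x$ in the coordinates of section $w$. In lane 1, with $\gamma$ running from $w$ to $z$, let

$$F(z,w)=\mathbb E_\gamma\big[\mathbf 1\{\gamma\text{ tame},\ g=w\}\,\hat A_\pi(1{:}d,\,1{:}d)\big].$$

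It estimates $G_zG_w^{-1}$.

THE ESTIMATOR. Evaluate the extensions (4.1) of $Y$ and $F$ on the blocks of Lemma 4.1. For each index $i$ choose a site $x(i)$ with $i\in I_{x(i)}$. Let $Z_z\in\mathbb R^{d\times N}$ have columns

$$Z_z(:,i)=\operatorname{avg}_wF(z,w)\,Y(w,x(i)).$$

With $\Pi=I-ee^T/N$, stack the matrices $Z_z\Pi$ into one $ds\times N$ matrix. The rows of $\hat T$ are its $d$ leading right singular vectors.

The analysis starts with two fixed paths in the erasure model. For a trail from $g$ to $w$,

$$H_w^{-1}\hat A_\pi H_g=\prod_{b\in\pi}(I+\tilde\Xi_b)=I+\sum_{\emptyset\ne S\subset\pi}\tilde\Xi_S ,$$

where $\tilde\Xi_b=H_v^{-1}\Xi_{vu}H_u$ for a step from $u$ to $v$, and $\tilde\Xi_S$ is the ordered product over $S$. Let $\zeta_\pi$ be the first $d$ entries of $\sum_S\tilde\Xi_S(o_g;1)$, and let $\Upsilon_\pi$ be the leading $d\times d$ block of $\sum_S\tilde\Xi_S$. Then

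$$\hat A_\pi(1{:}d,\,d+1)=G_w(o_g-o_w+\zeta_\pi),\qquad \hat A_\pi(1{:}d,\,1{:}d)=G_w(I+\Upsilon_\pi)G_g^{-1}.$$

Both $\zeta_\pi$ and $\Upsilon_\pi$ have mean zero given $\omega$. For two paths $\gamma,\gamma'$, with sums over their nodes $y,y'$, put

$$\Psi=\sum_{y,y'}\exp(-|y-y'|),\qquad \Psi_x=\sum_{y,y'}(1+|y-x|)^2\exp(-|y-y'|).$$

**Lemma 6.1.** *Let $\pi,\pi'$ be the trails obtained from fixed paths $\gamma,\gamma'$. Then*

$$\mathbb E\big|\mathbb E(\operatorname{tr}\Upsilon_\pi^T\Upsilon_{\pi'}\mid\omega)\big|\le C\delta^2\Psi\exp(C\delta^2\Psi).$$

*If both paths start at $x$, then also*

$$\mathbb E\big\|\mathbb E(\zeta_\pi\zeta_{\pi'}^T\mid\omega)\big\|\le C\delta^2\Psi_x\exp(C\delta^2\Psi).$$

*Proof.* We prove the second bound. The first has the same proof with all distance weights replaced by $1$.

Each $\tilde\Xi_b$ has last row zero. It maps $(o_g;1)$ to a vector of $L^2$ norm at most $C\delta(1+\operatorname{dist}(b,g))$, and maps $(a;0)$ to one of norm at most $C\delta|a|$. Put

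$$\ell(b)=1+\operatorname{dist}(b,x)+|\Gamma_b|,$$

where $\Gamma_b$ is the cluster whose halo contains $b$, or is empty if there is none. Each bond $b$ of $\pi$ is within $C|\Gamma_b|$ of a site of $\gamma$ between $g$ and $w$. Since $\gamma$ is Lipschitz over its axis, $1+\operatorname{dist}(b,g)\le C\ell(b)$.

Terms with different sets $S$ are orthogonal. With $\beta=C\delta^2$, which is at most $1$ for large $k$, it follows that

$$\big\|\mathbb E(\zeta_\pi\zeta_{\pi'}^T\mid\omega)\big\|\le\sum_{\emptyset\ne S\subset\pi\cap\pi'}\beta^{|S|}\sum_{b\in S}\ell(b)^2\le\beta\exp(\beta|\pi\cap\pi'|)\sum_{b\in\pi\cap\pi'}\ell(b)^2 .$$

Let $\mathcal A$ be the set of animals whose halos meet both $\gamma$ and $\gamma'$. A common bond of the trails is a common bond of the paths, or lies in the halo of a cluster in $\mathcal A$. With sums over these clusters,

$$|\pi\cap\pi'|\le C\Psi+C\sum|\Gamma|,\qquad \sum_{b\in\pi\cap\pi'}\ell(b)^2\le C\Psi_x+C\sum|\Gamma|^3(1+\operatorname{dist}(\Gamma^+,x))^2 .$$

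Apply (5.2) with the following weights, supported on $\mathcal A$:

$$a(\Gamma)=\exp(C\beta|\Gamma|)-1,\qquad f(\Gamma)=|\Gamma|^3(1+\operatorname{dist}(\Gamma^+,x))^2(1+a(\Gamma)).$$

We have $a(\Gamma)\le\beta C^{|\Gamma|}$. Each $\Gamma\in\mathcal A$ has nodes $y,y'$ within $C$ of its halo, and then $|\Gamma|\ge c|y-y'|$. For small $q$, the sum of $(Cq)^r$ over $r\ge\max(1,c|y-y'|)$ is at most $\exp(-|y-y'|)$. The constants here depend only on $d$. Therefore

$$\sum_\Gamma q^{|\Gamma|}a(\Gamma)\le C\beta\Psi,\qquad \sum_\Gamma q^{|\Gamma|}f(\Gamma)\le C\Psi_x ,$$

and the bound follows. ∎

Write $\chi^1,\chi^2$ for the indicators $\chi$ of the two lanes, and define

$$\tilde F(z,w)=G_z^{-1}F(z,w)G_w,\qquad B_z=\operatorname{avg}_w\tilde F(z,w)\chi_w^2,\qquad \bar B=\operatorname{avg}_zB_z,$$

$$D(z,x)=\operatorname{avg}_w\tilde F(z,w)\big[G_w^{-1}Y(w,x)-\chi_w^2(o_x-o_w)\big].$$

On the real data, $F$, $Y$ and $\chi^2$ stand for their extensions.

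**Lemma 6.2.** *Under the assumptions of Theorem 3.1, part 1), there is a deterministic $\mu_0\ge1/2$ such that, on the real data,*

$$\mathbb E|D(z,x)|^2\le C(1+\delta^2\rho),\qquad \mathbb E\|\bar B-\mu_0I\|_F^2\le Cn^{-2}(1+\delta^2\rho).$$

*Proof.* The factors in each product come from different lanes, so both expressions are affine in each block. By Lemma 4.2 it suffices to prove the bounds in the erasure model.

For fixed $\gamma'$, the function $Q_0(y)=\sum_{y'}\exp(-|y-y'|)$ has sum at most $Cr$ on every ball of radius $r\ge1$. Since $\delta^2\kappa$ is small, Lemma 5.1 applies to $Q=C\delta^2Q_0$, for which $Q(\gamma)=C\delta^2\Psi$. Its first claim and Lemma 6.1 give

$$\mathbb E\|\tilde F(z,w)\|_F^2\le C. \tag{6.1}$$

Write the bracket in $D$ as $r(w,x)+\zeta(w,x)$, where $r$ is its mean given $\omega$ and $\zeta(w,x)=\mathbb E_\gamma[\mathbf 1\{\gamma\text{ tame}\}\zeta_\pi]$. By Lemma 5.2,

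$$|r(w,x)|\le C(R_x+R_w)+Cn\mathbf 1_{\mathcal T^c},$$

so $\mathbb E|r(w,x)|^2\le C$. By Lemma 6.1 and (5.1), for every $w'$,

$$\operatorname{avg}_w\big\|\mathbb E\,\zeta(w,x)\zeta(w',x)^T\big\|\le C\delta^2\max_{\gamma'}\sum_y(1+|y-x|)^{3-d}Q_0(y)\le C\delta^2\sum_{2^j\le n}2^{j(4-d)}\le C\delta^2\rho .$$

The lanes are independent. So these two estimates and (6.1) prove the bound on $D$.

Given the open bonds of both lanes, $\bar B$ has mean $\mu I$ with $0\le\mu\le1$. In the average defining $\bar B$, both ends of the path are uniform. Averaging (5.1) over the starting site gives the bound $Cn^{1-d}$, and $\sum_yQ_0(y)\le Cn$. Lemma 6.1 therefore yields

$$\mathbb E\|\bar B-\mu I\|_F^2\le C\delta^2n^{2-d}\le C\delta^2\rho/n^2 .$$

On the event $\mathcal T$ of lane 1, Lemma 5.2 gives

$$\mu=(\operatorname{avg}_z\chi_z^1)(\operatorname{avg}_w\chi_w^1\chi_w^2)+O(s^{-1}\operatorname{avg}_zR_z^d),$$

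with $R_z$ taken in lane 1. Whether $w$ lies on an island of a cluster of size less than $r$ depends only on the bonds within $Cr$ of $w$. By (5.3), the terms in each of the first two averages thus have exponentially decaying covariances, and each average has variance at most $C/s$. Let $\mu_0$ be the product of their means. Then $\mu_0\ge1/2$ for small $q$, and $\mathbb E(\mu-\mu_0)^2\le C/s+\mathbb P(\mathcal T^c)\le Cn^{-2}$. ∎

*Proof of Theorem 3.1, part 1).* Let $O$ and $D_z$ be the $d\times N$ matrices with columns $o_{x(i)}$ and $D(z,x(i))$. The definitions give

$$Z_z\Pi=G_z(B_zO+D_z)\Pi .$$

The matrices $G_zB_zO\Pi$ stack to a matrix of rank at most $d$. Let $\hat P$ be the projection onto the row space of $\hat T$. By the optimality of the truncated singular value decomposition,

$$\operatorname{avg}_z\|Z_z\Pi(I-\hat P)\|_F^2\le K^2\operatorname{avg}_z\|D_z\|_F^2 .$$

On the other hand,

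$$\mu_0O\Pi=\operatorname{avg}_zG_z^{-1}Z_z\Pi-\operatorname{avg}_zD_z\Pi-(\bar B-\mu_0I)O\Pi .$$

Multiply by $I-\hat P$, and use Lemma 6.2 and $\|O\Pi\|_F^2\le CNn^2$. This gives

$$\mathbb E\|O\Pi(I-\hat P)\|_F^2\le CN(1+\delta^2\rho).$$

The matrix $O-O\Pi(I-\hat P)$ is an affine image of $\hat T$, and $\|T-O\|_F^2\le K^2N$. The error bound follows.

It remains to evaluate the extensions of $Y$ and $F$ in polynomial time. For fixed $\gamma$, the trail and tameness depend only on the family of clusters whose halos meet $\gamma$. Prescribing this family forces its own bonds to be closed. It forces every other bond to be open if that bond is linked to the family or has a halo meeting $\gamma$. All remaining bonds are free, and their factors in (4.1) sum to $1$.

For a tame path, every cluster in the family has diameter $O(\Lambda)$. Sweep along the axis, in the direction of the walk, with a window whose width is a large multiple of $\Lambda$. Keep as the state the $U_{jl}$ whose supports meet the window, the clusters attached to $\gamma$ in the window, and the portion of the trail built so far in the window. There are $\sum_{m_j\le n}O(1+\Lambda/m_j)=O(\Lambda)$ such variables $U_{jl}$, and they determine $\gamma$ in the window. By tameness, the clusters and their halos contain $O(\Lambda)$ bonds. So there are at most $C^\Lambda\le n^C$ states at each position.

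Disjointness of halos, tameness and each step of the walk can be checked within a state. Multiply in the matrix factors as the walk advances through the middle of the window. Multiply in the scalar factor of a bond when it is a quarter of a window behind the middle, at which point its status is settled. The sum is then computed by a dynamic program with $O(n)$ stages and $n^C$ states. ∎

## 7. THE LOWER BOUND

*Proof of Theorem 3.1, part 2).* Fix a $K$-regular model and take noise $N(0,\eta^2I/d)$. Let $\alpha>0$ be a small constant and let $u_1$ be the first coordinate vector. We construct $2K$-regular models

$$T^a=T+u_1(f^a)^T,\qquad f^a=\sum_pa_pf_p,\qquad a_p\in\{0,1\},$$

with the following properties:

(i) all the $f_p$ are supported on the points of one ball of radius $C\alpha n$;

(ii) $\|f^a-f^{a'}\|^2\ge c\sum_{p:\,a_p\ne a_p'}\|f_p\|^2$;

(iii) changing one $a_p$ changes the law of the data by Kullback–Leibler divergence at most $1$.

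These properties imply

$$\max_a\mathbb EL(\hat T,T^a)\ge\frac cN\sum_p\|f_p\|^2 . \tag{7.1}$$

To see this, let $P_a$ and $\hat P$ project onto the spans of $[e,(T^a)^T]$ and $[e,\hat T^T]$. All singular values of $T^a\Pi$ have order $n\sqrt N$, and $\operatorname{rank}\hat P\le\operatorname{rank}P_a$. Hence

$$L(\hat T,T^a)\ge cn^2\|P_a(I-\hat P)\|_F^2\ge\tfrac c2n^2\|P_a-\hat P\|_F^2 .$$

The diagonal entries of $P_a$ are at most $C/N$. For $f=f^{a'}-f^a$, property (i) therefore gives $\|P_af\|^2\le C\alpha^d\|f\|^2\le\|f\|^2/2$. Also

$$\|(I-P_a)f\|=\|T^{a'}\Pi(P_{a'}-P_a)\|_F\le Cn\sqrt N\,\|P_{a'}-P_a\|_F .$$

Together these give $L(\hat T,T^a)+L(\hat T,T^{a'})\ge c\|f^a-f^{a'}\|^2/N$.

We now use Assouad's argument [11]. Let $\hat a$ minimize $L(\hat T,T^{\hat a})$. For uniform $a$, property (iii) and Pinsker's inequality give $\mathbb P(\hat a_p\ne a_p)\ge1/10$ for every $p$. With (ii), this proves (7.1).

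For the first family, let $f_p$ be $\alpha\eta$ times the indicator of one point, for each point within $\alpha n$ of a fixed origin $o_{z_0}$. Keep all $G_z$ and $o_z$. Regularity and (i)–(iii) are immediate for small $\alpha$, since each point lies in at most $C$ sections. By (3.1) and (7.1), the risk is at least $c\eta^2$. This settles $d\ge5$.

For $d\le4$ we use a second family. If $d=2,3$, take the single scale $\ell=\alpha^2n$. If $d=4$, take all scales $\ell=\alpha^2nM^{-j}\ge\sqrt n$, $j\ge0$, where $M$ is a large constant. In both cases every scale satisfies $\ell\le\ell_{\min}^{d/2}$.

At scale $\ell$, choose order $(\alpha n/\ell)^d$ pairs of bumps of width $\ell$ at sites within $\alpha n$ of $z_0$. All supports are disjoint, and the two bumps of a pair are within $C\ell$ of each other. By (3.1), each pair has a combination $\psi_p$, with coefficients of absolute value of order one, whose sum over the sample points is zero. Put

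$$f_p=\alpha\delta\,\ell^{2-d/2}\psi_p,\qquad\text{so that}\qquad\|f_p\|^2\asymp\alpha^2\eta^2\ell^4 .$$

Let $f$ and $f'$ be combinations at scales $\ell<\ell'$. On the support of each finer $\psi_p$ we may subtract a constant from $f'$ without changing $f^Tf'$. The gradient bound for the coarser bumps then gives $|f^Tf'|\le C(\ell/\ell')\|f\|\|f'\|$. For large $M$ this proves (ii).

Regard $f^a$ as a smooth function on $\mathbb R^d$. Its gradient is at most $C\alpha$ and its Hessian is at most $C\alpha\delta\ell_{\min}^{-d/2}$. Set

$$o_z^a=o_z+f^a(o_z)u_1,\qquad G_z^a=G_z\big(I+u_1\nabla f^a(o_z)^T\big)^{-1}.$$

For small $\alpha$ this model is $2K$-regular. If $r_{zi}^a$ is the remainder at $\tau_i$ of the first-order Taylor expansion of $f^a$ about $o_z$, then

$$G_z^a(\tau_i^a-o_z^a)=G_z(\tau_i-o_z)+\frac{r_{zi}^a}{1+\partial_1f^a(o_z)}\,G_zu_1 .$$

Changing one $a_p$ at scale $\ell$ alters at most $Ck\ell^d$ of these means. Each moves by at most

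$$C\alpha\delta\big(\ell^{-d/2}+\ell^{1-d/2}\ell_{\min}^{-d/2}\big)\le C\alpha\delta\ell^{-d/2}.$$

The divergence is thus at most $C\alpha^2k\delta^2/\eta^2=C\alpha^2$, which proves (iii).

Each scale contributes at least $c\delta^2\ell^{4-d}$ to (7.1). For $d=4$ there are at least $c\log n$ scales. The risk is therefore at least $c\delta^2\rho$, and combining the two families completes the proof. ∎

## 8. CONCLUDING REMARKS

The gap of the alignment matrix limits the noise that its eigenvectors can tolerate. The best attainable error is instead set by the trace of its pseudo-inverse, and from dimension three on it can be attained at a noise level independent of the number of sections.

Several questions remain open: 1) the optimal error for $d=2$ when $\eta^2/k$ lies between $\log^{-3}n$ and a constant; 2) whether the additive constant in the upper bound can be replaced by $\eta^2$ as $\eta\to0$; 3) overlap patterns that contain no grid, and noise shared between sections; and 4) a practical algorithm, since the exponent in our running time is large.
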